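# A Short Proof of the Frobenius-Norm Sampling Bound for Max-Cut

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Drineas, Kannan, and Mahoney showed that, for each fixed $\epsilon>0$, the Max-Cut value of an $n$-vertex graph with weighted adjacency matrix $A$ can be estimated to within $\epsilon n\|A\|_F$, with probability at least $3/4$, using three passes over $A$ and additional space and time independent of $n$. We give a short, self-contained proof of this result, with a simpler algorithm that solves Max-Cut on a reweighted sample of $O(1/\epsilon^2)$ vertices. The algorithm makes two passes with nonuniform sampling, or one pass with uniform sampling, and $A$ may be any real square matrix. This sample size is known from recent work; our contribution is the proof. Its main step shows that, in expectation, sampling the vertices raises the optimum no more than adding one common random shift to all the cut vectors does. This follows by applying Jensen's inequality to one vertex at a time.

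**Keywords:** Max-Cut algorithm; vertex sampling; Pass-Efficient model

## 1. INTRODUCTION

### 1.1. Background

We consider the problem of estimating the maximum cut of a large weighted graph from a sample whose size does not depend on the size of the graph. For an $n\times n$ weighted adjacency matrix $A$, the quantity to be estimated is

$$\textbf{MAX-CUT}[A]=\max_{x\in\{0,1\}^n}x^TA(\mathbf 1-x),$$

where $\mathbf 1$ is the all-ones vector. It is easy to show that a good cut of the graph remains good on a random sample. The difficulty lies in the other direction, since the best cut of the sample is chosen after the sample has been seen.

For unweighted graphs and additive error $\epsilon n^2$, Goldreich, Goldwasser, and Ron [9] showed that $\mathrm{poly}(1/\epsilon)$ vertices suffice. Alon, Fernandez de la Vega, Kannan, and Karpinski [1] obtained $O(\epsilon^{-4}\log(1/\epsilon))$ using cut decompositions and linear programming; see also the simplified analysis in [7]. The logarithm was removed by Rudelson and Vershynin [13], using functional analysis, and by Mathieu and Schudy [12], using a martingale analysis of a greedy algorithm.

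When the weights are heterogeneous, one would like the error to scale with the root-mean-square weight and not with the largest one. Drineas, Kannan, and Mahoney [6, Theorem 4] gave a three-pass algorithm, with additional space and time independent of $n$, whose output $Z$ satisfies

$$|Z-\textbf{MAX-CUT}[A]|\le \epsilon n\|A\|_F \tag{1}$$

with probability at least $3/4$. Their proof passes through a $C\tilde UR$ decomposition, a grid of integer programs, linear relaxations of these programs, and nonuniformly sampled subprograms. Its sample size is exponential in $\mathrm{poly}(1/\epsilon)$.

Three recent papers reduce the sample size for error $\epsilon n^2$ to the optimal $O(1/\epsilon^2)$.

- Bender and Krauthgamer [3] treat symmetric nonnegative weights and general sampling distributions. They relax to fractional cuts and use the minimax theorem to match the fractional cuts of the sample with those of the graph. They then bound the resulting supremum by symmetrization over an enlarged domain and the Ledoux–Talagrand contraction inequality.
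- Bei and Wu [2] treat general multilinear objectives and bound the bias in terms of the Frobenius norm. They use a comparison principle for support functions, vector contraction, the Efron–Stein inequality, and repeated halving of the sample.
- He [10] combines spectral truncation, a bound on the Hausdorff distance between two convex bodies, and the cut-norm estimate of [13].

The closest of these to the present paper is [3]. For nonnegative weights, its Theorem 2.1 yields (1) after an application of the Cauchy–Schwarz inequality, and it is the simplest earlier route to (1) that we know.

### 1.2. Summary of Main Result

We prove the theorem of [6] from first principles. Theorem 3 states that, for every real $n\times n$ matrix $A$ and every $0<\epsilon\le1$, an estimate satisfying (1) with probability at least $3/4$ can be computed with $O(1/\epsilon^4)$ words of additional space and $2^{O(1/\epsilon^2)}$ additional time. Two passes suffice with length-squared sampling probabilities of the kind used in [6], and one pass suffices with uniform probabilities.

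Theorem 4 of [6] is worded in terms of the particular algorithm of that paper. We establish its guarantee, within its resource bounds, for a different algorithm, and we do not analyze the original one. As in [6], the output is an estimate of the value and not a cut.

### 1.3. Summary of Intermediate Results

Suppose that vertices are retained independently and reweighted by their inverse probabilities. Theorem 1 bounds the expected optimum of the sample by the expected optimum of the *original* problem after every pair $(x,\mathbf 1-x)$ is shifted by the same mean-zero noise. Since the noise does not depend on the cut, its effect can be bounded by expanding a product. This gives the error bound of Theorem 2. The only inequalities used are those of Jensen and Cauchy–Schwarz and the triangle inequality. No matrix decomposition, duality, or contraction theorem is needed.

Several ingredients are borrowed. Viewing sampling as a change in the feasible set of a fixed objective is common to [2, 3, 10]. Introducing an independent copy of the sample, and changing one coordinate at a time, are the devices behind the classical proofs of symmetrization and contraction [11], which suggested our argument. The reweighting appears in [4], and restricting an optimal cut to the sample is the standard way to prove the easy direction [1, 9]. Theorem 2 is an analogue, for independent retention, of [3, Theorem 2.1]. To our knowledge, what is new is Theorem 1, which applies these devices directly to the quadratic objective.

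### 1.4. Outline of the Paper

Section 2 fixes notation and recalls two standard sampling facts. Section 3 proves Theorems 1 and 2. Section 4 describes the algorithm and deduces Theorem 3, and Section 5 contains closing remarks.

## 2. REVIEW OF RELEVANT BACKGROUND

### 2.1. Notation and the Computational Model

We write $\|A\|_F^2=\sum_{i,j}A_{ij}^2$, and $|y|_1=\sum_i|y_i|$ for a vector $y$. Since $x_i(1-x_i)=0$, deleting the diagonal of $A$ leaves every cut value unchanged, and it does not increase $\|A\|_F$. We therefore assume throughout that **$A$ has zero diagonal**; the algorithm skips diagonal entries. We do not assume that $A$ is symmetric or nonnegative. Let

$$r_i=\sum_j\left(A_{ij}^2+A_{ji}^2\right),\qquad\text{so that}\qquad \sum_i r_i=2\|A\|_F^2 .$$

We use the Pass-Efficient model of [5, 6]. The dimension $n$ is known, and a pass presents the triples $(i,j,A_{ij})$ once each, in arbitrary order. The time spent on each triple must be independent of $n$. An index or a real number occupies one word. Real arithmetic, evaluating an elementary function, and drawing a uniform random number each have unit cost.

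### 2.2. Review of Two Sampling Facts

*Poisson sampling.* Let $N$ be a Poisson random variable with mean $q$, and draw $N$ independent indices from a distribution $\pi$ on $\{1,\dots,n\}$. The probability that each $i$ is drawn exactly $m_i$ times, where $m=\sum_i m_i$, is

$$\frac{e^{-q}q^m}{m!}\cdot m!\prod_i\frac{\pi_i^{m_i}}{m_i!}=\prod_i \frac{e^{-q\pi_i}(q\pi_i)^{m_i}}{m_i!}.$$

Hence the events "$i$ is drawn at least once" are independent, with probabilities

$$p_i=1-e^{-q\pi_i}. \tag{2}$$

*Length-squared sampling* [5, 8]. During a pass, maintain the running sum $T$ of the squared entries and one stored position. On reading $A_{ij}\neq 0$, update $T$ and then overwrite the stored position by $(i,j)$ with probability $A_{ij}^2/T$. The probabilities of not being overwritten telescope, so the final position is $(i,j)$ with probability $A_{ij}^2/\|A\|_F^2$. Choosing one of its two indices with a fair coin gives the index $i$ with probability $r_i/(2\|A\|_F^2)$.

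## 3. SAMPLING SUBPROBLEMS OF A MAX-CUT PROBLEM

Fix $p_1,\dots,p_n\in(0,1]$. Let $w_1,\dots,w_n$ be independent, with $w_i=1/p_i$ with probability $p_i$ and $w_i=0$ otherwise, and let $W=\mathrm{diag}(w)$. Then $WAW$ is the adjacency matrix of the reweighted subgraph induced on the retained vertices, padded with zeros. Let $w'$ be an independent copy of $w$, and put

$$\eta=w-\mathbf 1,\qquad \eta'=w'-\mathbf 1 .$$

The variables $\eta_i$ and $\eta_i'$ have mean zero and variance $v_i=1/p_i-1$.

The idea of the first theorem is as follows. If the side of a vertex is the last thing to be chosen, then it may as well be chosen before we learn whether that vertex is retained, because the side of a discarded vertex does not matter. Once the side is fixed, convexity lets us add noise.

**Theorem 1.** *For every real $n\times n$ matrix $A$ with zero diagonal,*

$$\mathbf E\big[\textbf{MAX-CUT}[WAW]\big]\le \mathbf E\Big[\max_{x\in\{0,1\}^n}(x+\eta)^TA(\mathbf 1-x+\eta')\Big]. \tag{3}$$

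*Proof.* The two maxima in (3) are maxima of the same function $a^TAb$. Each pair $(a_i,b_i)$ ranges over a two-point set, namely

$$X_i=\{(w_i,0),\,(0,w_i)\}\ \text{ on the left},\qquad Y_i=\{(w_i,\eta_i'),\,(\eta_i,w_i')\}\ \text{ on the right}.$$

In both sets the first point corresponds to $x_i=1$ and the second to $x_i=0$. We replace $X_k$ by $Y_k$ for $k=1,\dots,n$ in turn, and show that no replacement decreases the expected maximum.

At step $k$, condition on $(w_i,w_i')$ for all $i\ne k$. This fixes the sets $Y_i$ for $i<k$ and $X_i$ for $i>k$. For $(a_k,b_k)\in\mathbb R^2$, let $g(a_k,b_k)$ be the maximum of $a^TAb$ as the other pairs range over these sets. Since $A_{kk}=0$, the function $g$ is a maximum of affine functions and is therefore convex. Taking expectations over $(w_k,w_k')$, we have

$$
\begin{aligned}
\mathbf E\big[\max\nolimits_{X_k} g\big]
&=(1-p_k)\,g(0,0)+p_k\max\{g(1/p_k,0),\ g(0,1/p_k)\}\\
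&=\max\{\mathbf E[g(w_k,0)],\ \mathbf E[g(0,w_k')]\}\\
&\le\max\{\mathbf E[g(w_k,\eta_k')],\ \mathbf E[g(\eta_k,w_k')]\}\\
&\le \mathbf E\big[\max\nolimits_{Y_k} g\big].
\end{aligned}
$$

The first inequality is Jensen's: $\eta_k'$ has mean zero and is independent of $w_k$, and $\eta_k$ has mean zero and is independent of $w_k'$. The second holds because a maximum of expectations is at most the expectation of the maximum. Averaging over the conditioned variables completes step $k$. ∎

The error of the sample is measured by

$$D=\sum_i\Big(\sum_jA_{ij}^2v_j\Big)^{1/2}+\sum_j\Big(\sum_iA_{ij}^2v_i\Big)^{1/2}.$$

**Theorem 2.** *For every real $n\times n$ matrix $A$ with zero diagonal,*

$$\mathbf E\,\big|\textbf{MAX-CUT}[WAW]-\textbf{MAX-CUT}[A]\big|\le 2D .$$

*Proof.* Write $Z=\textbf{MAX-CUT}[WAW]$ and $M=\textbf{MAX-CUT}[A]$. For any matrix $B$, the Cauchy–Schwarz inequality gives $\mathbf E|(B\eta)_i|\le(\sum_jB_{ij}^2v_j)^{1/2}$, and similarly for $B^T$. Thus

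$$\mathbf E|B\eta|_1+\mathbf E|B^T\eta|_1\le D\qquad\text{whenever } |B_{ij}|\le|A_{ij}|\text{ for all }i,j. \tag{4}$$

We first bound $\mathbf E[Z]$. For every $x\in\{0,1\}^n$, expanding the product gives

$$(x+\eta)^TA(\mathbf 1-x+\eta')\le M+|A\eta'|_1+|A^T\eta|_1+\eta^TA\eta' .$$

The right side does not depend on $x$, and its last term has mean zero. By (3) and (4),

$$\mathbf E[Z]\le M+D. \tag{5}$$

Next, let $x^*$ be a maximum cut of $A$, and let $B_{ij}=x_i^*A_{ij}(1-x_j^*)$. The value of $x^*$ on the sample is $Z_0=w^TBw$, so $Z_0\le Z$. Since $B$ has zero diagonal, $\mathbf E[Z_0]=\mathbf 1^TB\mathbf 1=M$. Moreover,

$$Z_0-M=w^TB\eta+\eta^TB\mathbf 1,\qquad\text{so}\qquad |Z_0-M|\le\sum_iw_i\,|(B\eta)_i|+|B^T\eta|_1 .$$

Here $w_i$ has mean one and is independent of $(B\eta)_i$, again because $B_{ii}=0$. Hence $\mathbf E|Z_0-M|\le D$ by (4). Combining this with (5), we obtain

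$$\mathbf E|Z-M|\le \mathbf E[Z-Z_0]+\mathbf E|Z_0-M|\le 2D. \qquad ∎$$

## 4. AN APPROXIMATION ALGORITHM FOR MAX-CUT

### 4.1. The Algorithm

The SampledMaxCut algorithm is shown in Fig. 1. It may be run with either of the distributions

$$\pi_i=\frac{r_i}{2\|A\|_F^2}\quad\text{(length-squared)}\qquad\text{or}\qquad \pi_i=\frac1n\quad\text{(uniform)}. \tag{6}$$

If $A=0$, which is detected in the first pass, it returns $0$.

> **SampledMaxCut Algorithm**
>
> **Input:** $A\in\mathbb R^{n\times n}$ and $\epsilon\in(0,1]$.
>
> **Output:** $Z$, an estimate of $\textbf{MAX-CUT}[A]$.
>
> 1. Set $q=400/\epsilon^2$ and draw a Poisson variable $N$ with mean $q$. If $N>2q$, return $0$.
> 2. Draw $N$ independent indices from $\pi$, and let $S$ be the set of distinct indices drawn.
> 3. Form the matrix $\tilde A=\big(A_{ij}/(p_ip_j)\big)_{i,j\in S}$, where $p_i=1-e^{-q\pi_i}$.
> 4. Return $Z=\textbf{MAX-CUT}[\tilde A]$, computed by exhaustive search (with $Z=0$ if $S$ is empty).

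**Fig. 1.** The SampledMaxCut algorithm.

### 4.2. Analysis of the Implementation and Running Time

Step 1 takes $O(q)$ operations, since we need only compare a uniform random number with the values of the Poisson distribution function up to $2q$.

With length-squared probabilities, the first pass computes $\|A\|_F^2$ and carries out Step 2 by running $N$ independent copies of the procedure of Section 2.2. The second pass stores $A_{ij}$ for $i,j\in S$ and accumulates $r_i$ for $i\in S$, which is all that Step 3 requires. With uniform probabilities, $S$ is drawn before the data are read, so one pass suffices.

In both cases $|S|\le 2q$. The algorithm stores $O(q^2)$ words, spends $O(q)$ time on each entry during a pass, and spends $O(q^24^q)$ time on Steps 3 and 4 after the passes. These bounds hold on every run, and none depends on $n$.

### 4.3. The Main Theorem

**Theorem 3.** *Let $A$ be a real $n\times n$ matrix, for example the weighted adjacency matrix of a graph, and let $0<\epsilon\le1$. With either distribution in (6), the output $Z$ of the SampledMaxCut algorithm satisfies*

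$$|Z-\textbf{MAX-CUT}[A]|\le\epsilon n\|A\|_F$$

*with probability at least $3/4$. In the model of Section 2.1, the algorithm makes two passes with the length-squared distribution and one pass with the uniform distribution. It samples $O(1/\epsilon^2)$ vertices and uses $O(1/\epsilon^4)$ words of additional space and $2^{O(1/\epsilon^2)}$ additional time.*

The guarantee for $\epsilon>1$ follows by running the algorithm with $\epsilon=1$.

### 4.4. Intuition behind the Proof of Theorem 3

By Theorem 2, the error is controlled by the sum $\sum_i r_i/\pi_i$. Length-squared sampling makes the terms of this sum equal. Uniform sampling leaves them unequal, but their total is still only $2n\|A\|_F^2$. This is why both distributions give (1), however heterogeneous the weights are.

### 4.5. Proof of Theorem 3

The resource bounds were verified in Section 4.2. Assume that $A\ne0$, and consider first the algorithm without the early return in Step 1. By (2), the vertices enter $S$ independently with probabilities $p_i$, so $Z=\textbf{MAX-CUT}[WAW]$ in the notation of Section 3. (If $\pi_i=0$, then row and column $i$ vanish and $WAW$ does not depend on $w_i$, so we may take $p_i=1$ in the analysis.) For every $i$ with $r_i>0$,

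$$v_i=\frac1{e^{q\pi_i}-1}\le\frac1{q\pi_i}.$$

Applying the Cauchy–Schwarz inequality to the $2n$ terms of $D$, we find for either distribution in (6) that

$$D^2\le 2n\sum_i r_iv_i\le\frac{2n}{q}\sum_{i:\,r_i>0}\frac{r_i}{\pi_i}\le\frac{4n^2\|A\|_F^2}{q}.$$

Theorem 2 now gives

$$\mathbf E\,|Z-\textbf{MAX-CUT}[A]|\le\frac{4n\|A\|_F}{\sqrt q}=\frac{\epsilon n\|A\|_F}{5},$$

so by Markov's inequality (1) fails with probability at most $1/5$. The early return changes the output only if $N>2q$. By Chebyshev's inequality, this has probability at most $1/q\le1/400$. The total failure probability is at most $1/5+1/400<1/4$. ∎

## 5. CONCLUSION

The hard direction of the sampling bound (1) reduces to the four-line computation in the proof of Theorem 1. That computation uses two facts: the objective is affine in the variables of each single vertex, and the weight of a vertex takes only one nonzero value. The second fact is the reason that we retain vertices independently and do not count repeated draws. We have not treated samples of fixed size or objectives of higher arity, for which we refer to [3] and [2], respectively.

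The sample used here is an induced subproblem, chosen nonuniformly if desired, as was asked for at the end of [6]. The uniform variant shows that the error bound (1) does not itself require nonuniform probabilities.

## REFERENCES

[1] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski, Random sampling and approximation of MAX-CSPs, J Comput Syst Sci 67 (2003), 212–243.

[2] X. Bei and W. Wu, The optimizer's windfall: Bounding hindsight gain under random restrictions, arXiv:2611.03468, 2026.

[3] I. Bender and R. Krauthgamer, Optimal sample complexity for Max-Cut, arXiv:2611.03205, 2026.

[4] A. Bhaskara, S. Daruki, and S. Venkatasubramanian, Sublinear algorithms for MAXCUT and correlation clustering, arXiv:1802.06992, 2018.

[5] P. Drineas, R. Kannan, and M. W. Mahoney, Fast Monte Carlo algorithms for matrices. I. Approximating matrix multiplication, SIAM J Comput 36 (2006), 132–157.

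[6] P. Drineas, R. Kannan, and M. W. Mahoney, Sampling subproblems of heterogeneous Max-Cut problems and approximation algorithms, Random Struct Algorithms 32 (2008), 307–333.

[7] W. Fernandez de la Vega and M. Karpinski, On the sample complexity of MAX-CUT, Technical Report TR06-104, Electronic Colloquium on Computational Complexity, 2006.

[8] A. Frieze, R. Kannan, and S. Vempala, Fast Monte-Carlo algorithms for finding low-rank approximations, In Proceedings of the 39th Annual IEEE Symposium on Foundations of Computer Science, 1998, pp. 370–378.

[9] O. Goldreich, S. Goldwasser, and D. Ron, Property testing and its connection to learning and approximation, J ACM 45 (1998), 653–750.

[10] S. He, Testing MAX-CUT in the adjacency matrix model: Tight non-adaptive bounds and a cubic adaptive lower bound, arXiv:2611.00682, 2026.

[11] M. Ledoux and M. Talagrand, Probability in Banach spaces, Springer-Verlag, Berlin, 1991.

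[12] C. Mathieu and W. Schudy, Yet another algorithm for dense Max Cut: Go greedy, In Proceedings of the 19th Annual ACM-SIAM Symposium on Discrete Algorithms, 2008, pp. 176–182.

[13] M. Rudelson and R. Vershynin, Sampling from large matrices: An approach through geometric functional analysis, J ACM 54 (2007), Article 21.
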